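# Finite-State Sources for Pushdown Constraints: The Cost of Approaching Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite-state Markov source attains the capacity of every regular constraint. This paper asks how many states are needed to approach the capacity of a non-regular one. For the factors of any deterministic context-free language, with positive capacity and arbitrary positive symbol weights, $k$ states leave a gap of $O(k^{-\alpha})$, where $\alpha>0$ depends on the constraint. In general the decay is no faster than polynomial. For sources that must produce complete words of a bracket-pairing language with unit weights, the optimal gap is $(c+o(1))/\ln^2k$. The constant $c$ is explicit and proportional to the square of Wyner's common information of a bracket pair.

## I. INTRODUCTION

Constraints that require distant symbols to match in a nested fashion are checked with a stack. An example is the base pairing of RNA [4]. A device that generates inputs for such a system has finite memory, so the capacity is useful only to the extent that few states can approach it.

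*Previous work:* For regular constraints, Shannon's Markov source attains the capacity [1, Theorem 8], [2]. Böcherer, da Rocha, Pimentel and Mathar [3] expressed the capacity of a general constraint as an upper limit of maximum entropy rates over finite horizons. Their argument is not constructive, and they asked for explicit sources for non-regular constraints.

The capacity and the generating function of an unambiguous context-free language are well understood [5], [6]. Krieger [7] found the maximum entropy sources of the Dyck constraint, and sofic-Dyck shifts [8] form a larger class of the same kind. Maximum entropy sources of concatenation systems are studied in [9]. These works do not address the number of states. The closest quantitative result known to us is Chien's [10]: restricting a single counter to $k$ values costs $\Theta(k^{-2})$ in capacity.

*Contributions:* Our first theorem concerns the factors of an arbitrary deterministic context-free language of positive capacity. We show that the full capacity is carried by the free concatenations of a set of words of strictly smaller capacity. Consequently, a number of states polynomial in $1/\epsilon$ suffices to come within $\epsilon$ of capacity. For unit weights, we also obtain a time-varying source that attains capacity with logarithmic memory.

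The difficult case is a stack without drift. There, a bound on mutual information shows that the contents of the stack can be forgotten at suitable moments.

Our second theorem concerns bracket-pairing languages with unit weights, when every opened bracket must be closed. We determine the limit of the gap multiplied by $\ln^2k$. Whenever the two letters of a random pair are dependent, the number of states needed is $\exp\Theta(\epsilon^{-1/2})$. The constant in the exponent is given by Wyner's common information [11].

We borrow several tools: the critical-point analysis of positive systems (see [6]), the infinite spine of a random tree [14], the loss of growth caused by excluding a pattern (compare [15]), Wyner's converse, and soft covering [11], [12]. Common information was used to bound the size of mixtures of product distributions in [17].

Section II introduces the channels and Section III the sources. Section IV states the problem and gives two examples. Section V contains the two theorems and their proofs.

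## II. PUSHDOWN CHANNELS

### A. Definitions and Notation

Let $\Sigma$ be a finite alphabet with weights $\omega:\Sigma\to(0,\infty)$, extended additively to words. Write $\omega_0$ for the smallest symbol weight and $\varepsilon$ for the empty word. For $B\subseteq\Sigma^*$, put
$$G_B(s)=\sum_{w\in B}e^{-s\omega(w)},\qquad \operatorname{cap}(B)=\inf\{s\ge0:G_B(s)<\infty\}.$$
This is the combinatorial capacity of $B$ [3, Theorem 1]. The capacity of a finite union or product of languages is at most the largest of their capacities. Entropies are in nats.

**Lemma 1.** *If $B$ is closed under concatenation and $c\ge\operatorname{cap}(B)$, then for every $t\ge0$,*
$$\sum_{w\in B:\ t\le\omega(w)<t+\omega_0}e^{-c\omega(w)}\le1.$$

*Proof.* For $t=0$, only $\varepsilon$ can occur. For $t>0$, the words in the sum form a finite prefix code $P$ with $P^+\subseteq B$. Hence $\sum_jG_P(s)^j<\infty$ for $s>c$, so $G_P(s)<1$. Let $s\downarrow c$. ∎

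### B. Channels of Interest

**Definition 1.** A *pushdown channel* is the set $A$ of all factors (contiguous subwords) of the words of a deterministic context-free language $L$. We write $C=\operatorname{cap}(A)$ and assume $C>0$. A language is *small* if its capacity is less than $C$. A *renewal set* for $A$ is a small language $W$ with
$$W^*\subseteq A,\qquad\operatorname{cap}(W^*)=C.$$

Appending an end marker to $L$ does not change $C$. No word $w$ of a renewal set can contain the marker, since $ww$ must be a factor. When looking for a renewal set, we may therefore assume that a deterministic pushdown automaton accepts $L$ by empty stack [16]. By adding states, we arrange that every move reads some $a\in\Sigma\cup\{\varepsilon\}$ and either pushes or pops one symbol. A configuration and an input determine the run.

A *call* of *type* $(p,\gamma,q)$ is a computation that starts in state $p$ with top symbol $\gamma$ and ends when this symbol is popped, in state $q$. A call is either one pop, or a push followed by two calls. This gives productions
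$$Y\to a,\qquad Y\to aZZ',$$
where in the second case $Y=(p,\gamma,q)$, $Z=(p',\gamma',r)$ and $Z'=(r,\gamma,q)$. We identify calls with their derivation trees, which have one move at each node. We keep only the types that occur in accepting computations.

Let $L_Y\subseteq A$ be the set of words read by trees of type $Y$. Each word of $L_Y$ has exactly one such tree. In particular, no node has a proper descendant of the same type that reads the same word. It follows that a tree reading $w$ has $O(1+\omega(w))$ nodes.

### C. Finding Renewal Sets

**Lemma 2.** *Label the edges of a finite directed graph by small languages. Let $P$ be the set of words spelled along paths, including $\varepsilon$, and suppose $P\subseteq A$. If $A$ has no renewal set, then $P$ is small.*

*Proof.* We use induction on the number of vertices. Delete a vertex $x$. The path language $P'$ of the remaining graph is small. Let $B$ consist of $\varepsilon$ and all words in the edge labels. Let $W$ be the set of words spelled by first-return paths at $x$. Then
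$$W\subseteq BP'B,\qquad W^*\subseteq A,\qquad P\subseteq P'BW^*BP'.$$
So $W$ is small. Since $W$ is not a renewal set, $W^*$ is small, and hence so is $P$. ∎

For a set $\mathcal T$ of trees, a *$\mathcal T$-interval* is a sequence of consecutive moves of a tree such that every subtree lying wholly within the sequence belongs to $\mathcal T$.

**Lemma 3.** *Suppose that the trees in $\mathcal T$ read a small language and that $A$ has no renewal set. Then the $\mathcal T$-intervals read a small language.*

*Proof.* Let $B_Z$ be the language read by the trees in $\mathcal T$ of type $Z$. Form two graphs on the types. Each production $Y\to aZZ'$ contributes:

- to the descending graph, an edge $Y\to Z$ labelled $\{a\}$ and an edge $Y\to Z'$ labelled $aB_Z$;
- to the ascending graph, an edge $Z\to Y$ labelled $B_{Z'}$ and an edge $Z'\to Y$ labelled $\{\varepsilon\}$.

Both path languages lie in $A$, so both are small by Lemma 2.

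Given a $\mathcal T$-interval, follow the tree path from its first node up to the lowest common ancestor and down to its last node. Apart from moves on this path, the interval consists of whole subtrees hanging from it. Its word is therefore a product of one ascending path word, one descending path word, and boundedly many letters and words of the sets $B_Z$. ∎

## III. FINITE-STATE INPUT SOURCES

### A. Sources and Entropy Rates

A *$k$-state source* is an irreducible Markov chain on a directed multigraph with at most $k$ vertices. Each edge has a positive probability and a label in $\Sigma$. For the output $X_1,X_2,\dots$, the entropy rate is
$$\bar H=\lim_{n\to\infty}\frac{H(X_1\cdots X_n)}{\mathbb E\,\omega(X_1\cdots X_n)}.$$
It does not depend on the initial state. The source is *valid* for $A$ if all path labels lie in $A$. It is *unifilar* if the edges leaving each state have distinct labels. Our lower bounds on the gap do not assume unifilarity.

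If $B$ is the set of path labels, then $H(X_1\cdots X_n)\le s\,\mathbb E\,\omega(X_1\cdots X_n)+\ln G_B(s)$. Hence $\bar H\le\operatorname{cap}(B)$. On a strongly connected graph with distinct outgoing labels, Shannon's transition probabilities give equality [1, Theorem 8], [2].

### B. Sources From Renewal Sets

The next lemma does not require unique decodability.

**Lemma 4.** *Let $W$ be a renewal set, let $W_m$ consist of its words of length at most $m$, and put $C_m=\operatorname{cap}(W_m^*)$. Then $C-C_m=O(e^{-\beta m})$ for some $\beta>0$. For large $m$, a valid unifilar source with $e^{O(m)}$ states has entropy rate $C_m$.*

*Proof.* Choose $s_0<C$ with $G_W(s_0)<\infty$. For the first claim, suppose $C_m<C$ and take $\max(s_0,C_m)<s<C$. Lemma 1 gives
$$G_{W_m^*}(s)\le\bigl(1-e^{-(s-C_m)\omega_0}\bigr)^{-1}.$$
We have $W^*=W_m^*\bigl((W\setminus W_m)W_m^*\bigr)^*$ and $G_{W^*}(s)=\infty$. Therefore $G_{W\setminus W_m}(s)\,G_{W_m^*}(s)\ge1$. Letting $s\uparrow C$ yields
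$$1-e^{-(C-C_m)\omega_0}\le G_{W\setminus W_m}(C)\le G_W(s_0)\,e^{-(C-s_0)\omega_0m}.$$

A deterministic automaton recognizes $W_m^*$ by storing the last $m$ letters and recording which of the last $m+1$ prefixes belong to $W_m^*$. It has $e^{O(m)}$ states. After useless states are removed, some strongly connected component has capacity $C_m$. Its path labels are factors of words in $W^*$, so they lie in $A$. Put Shannon's probabilities on this component. ∎

## IV. PROBLEM STATEMENT

**Definition 2.** The *$k$-state gap* of $A$ is $\Delta(k)=C-\sup\bar H$, where the supremum is over the valid $k$-state sources.

We want to know how fast $\Delta(k)$ tends to zero. The first example shows why it is wasteful to simulate the automaton with a bounded stack. The second shows that polynomial decay is the most one can expect. Both use unit weights.

*Example 1.* Let $\Sigma=\{0,1,\bar0,\bar1\}$. The letters $0$ and $1$ are pushed. A barred letter removes two symbols if it matches the top symbol, and otherwise does nothing. Let $L$ consist of the words that lead from the empty stack to the empty stack without underflow.

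Every word is a factor of a word in $L$, so the uniform source attains capacity with one state. Yet under this source the stack height has no drift, and it depends on the stack contents. A general construction must detect that such a stack is irrelevant. ◁

*Example 2.* Let $L$ be the language of balanced words with two kinds of brackets, so that $C=\ln3$ [7]. Take a valid $k$-state source with path language $B$, and put $j=\lfloor\log_2k\rfloor+1$.

There are $2^j>k$ balanced words that consist of $j$ opening brackets followed by $j$ closing brackets. If all were in $B$, two would have paths with the same middle state, and $B$ would contain a mismatched word. So one of them, say $w$, is missing from $B$.

Before each letter of a word in $B$, we may insert $w$ or not, and the result lies in $A$. Two occurrences of $w$ cannot overlap, so the result determines both the original word and the insertions. Comparing generating functions gives $e^{\operatorname{cap}(B)}\,3^{-1}(1+3^{-2j})\le1$. Hence
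$$\Delta(k)\ge\ln\Bigl(1+\tfrac19k^{-\log_29}\Bigr).\qquad◁$$

## V. MAIN RESULTS

### A. Polynomial Gap for Pushdown Channels

**Theorem 1.** *Let $A$ be the set of factors of a deterministic context-free language, with positive symbol weights and capacity $C>0$. Then $A$ has a renewal set. Consequently, there is $\alpha>0$, depending on $A$ and the weights, such that*
$$\Delta(k)=O(k^{-\alpha}),$$
*and unifilar sources achieve this bound.*

*Proof.* By Lemma 4, it suffices to find a renewal set. Suppose that there is none, so that Lemma 3 applies.

**Step 1: A branching class.** If every $L_Y$ were small, Lemma 3 applied to all trees would make $A$ small. So some $L_Y$ has capacity $C$.

Say that $Z$ is *below* $Y$ if $Z$ occurs in a tree of type $Y$. Choose a class $\mathcal K$ of types, all below one another, that is minimal among the classes of capacity $C$. Every type strictly below $\mathcal K$ has a small language.

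There is a production $Y\to aZZ'$ with $Y,Z,Z'\in\mathcal K$. Otherwise, the nodes with types in $\mathcal K$ would form a path in every tree rooted in $\mathcal K$. Deleting the move at the lowest of these nodes would leave two intervals whose whole subtrees all have types strictly below $\mathcal K$. Lemma 3 would then make $L_Y$ small for $Y\in\mathcal K$.

**Step 2: Criticality.** The vector $g(s)=(G_{L_Y}(s))_{Y\in\mathcal K}$ is the least nonnegative solution of a system $g=\Phi(s,g)$. Here $\Phi$ is quadratic in $g$. Its coefficients are nonnegative and smooth near $s=C$, because the lower types are small.

By Step 1, each $Y\in\mathcal K$ has a tree with two disjoint subtrees of type $Y$. Thus $g_Y(s)\ge c\,g_Y(s)^2$ for $C<s\le C+1$, with a constant $c>0$. By monotone convergence, $g(C)$ is finite.

Let $D$ be the Jacobian of $\Phi$ with respect to $g$ at $(C,g(C))$. It is irreducible. Differentiating the system at $s>C$ shows that the Jacobian there maps the positive vector $-g'(s)$ to a vector that is no larger. Hence the spectral radius of $D$ is at most $1$.

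If the radius were less than $1$, put $\xi=(I-D)^{-1}\mathbf 1$. For small $\eta>0$ and $s$ slightly below $C$, we would have
$$\Phi(s,g(C)+\eta\xi)\le g(C)+\eta\xi.\tag{1}$$
This would make $g(s)$ finite, which is impossible. So the radius is $1$. Choose positive vectors with $lD=l$, $Dr=r$ and $\sum_Yl_Yr_Y=1$.

Fix a type $T\in\mathcal K$. The trees that avoid $T$ satisfy the system obtained by setting $g_T=0$ and deleting its equation. At $s=C$, its Jacobian is bounded by a proper principal submatrix of $D$, so it has spectral radius less than $1$. The argument for (1) gives:

**(a)** The trees that have their type in or below $\mathcal K$ and avoid $T$ read a small language.

Next put $\delta=g(C)-g(C+t)$ for small $t>0$. Expanding the quadratic system gives
$$\delta_Y\le(D\delta)_Y-\sum_{Y\to aZZ':\ Z,Z'\in\mathcal K}e^{-C\omega(a)}\delta_Z\delta_{Z'}+O(t).$$
Multiply by $l_Y$ and sum over $Y$. For the production of Step 1, we obtain $\delta_Z\delta_{Z'}=O(t)$. Any two coordinates of $\delta$ are within constant factors of each other, since $xL_Yx'\subseteq L_Z$ for suitable fixed words $x,x'$. Therefore $\delta_Y=O(\sqrt t)$ for all $Y\in\mathcal K$, and so:

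**(b)** The sum of $e^{-C\omega(w)}$ over all $w\in L_Y$ with $\omega(w)>x$ is $O(x^{-1/2})$.

**Step 3: A random path towards the root.** A *step* with outer type $Y\in\mathcal K$ and inner type $Z\in\mathcal K$ consists of a production of $Y$, a marked child of type $Z$, and a complete tree for the other child.

The *left part* of a step is the sequence of moves that precede the marked child. It is either a push, or a push followed by a complete call. The *left word* and *right word* of the step are the words read before and after the marked child.

Give a step with left word $u$ and right word $v$ the mass $e^{-C\omega(uv)}$. The steps with types $Y,Z$ have total mass $D_{YZ}$.

Choose $T_0=Z$ with probability $l_Zr_Z$. Given $T_{j-1}=Z$, choose a step $S_j$ with inner type $Z$ and outer type $T_j=Y$, with probability $l_Y/l_Z$ times its mass. This process is stationary and Markov. Denote the left part of $S_j$ by $\Lambda_j$ and its words by $u_j,v_j$. Let
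$$V=v_1v_2\cdots,$$
with the boundaries between the $v_j$ erased. By Step 1, this word is almost surely infinite.

Determinism gives the following fact:

**(c)** $T_0$, $\Lambda_1,\dots,\Lambda_j$ and $V$ together determine $S_1,\dots,S_j$, and hence also $V^{(j)}=v_{j+1}v_{j+2}\cdots$.

Indeed, $T_0$ specifies the state in which the innermost call ends. The left parts specify the stack symbols that remain to be popped. Running the automaton on $V$ until these symbols are popped recovers all the remaining moves.

**Step 4: The two sides are independent.** Fix $n$, and put $u=u_n\cdots u_1$ and $v=v_1\cdots v_n$. Let $\ell$ be the total number of moves in $\Lambda_1^n=(\Lambda_1,\dots,\Lambda_n)$, and put $\Xi=(T_0,T_n,\ell)$.

The pair $(\Xi,u)$ determines these $\ell$ moves. It also determines their division into left parts, which is read off by matching pushes with pops. As in (c), $(\Xi,u,v)$ then determines all $n$ steps. Therefore
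$$\Pr(\Xi,u,v)=r_{T_0}\,l_{T_n}\,e^{-C\omega(uv)}.\tag{2}$$

The left words of the step sequences that begin and end with type $T$ form a subset of $A$ closed under concatenation. Any step sequence can be extended to such a sequence by fixed steps that depend only on its two end types. By Lemma 1, there is thus a constant $c_0>0$ such that
$$Q(w)=c_0\,e^{-C\omega(w)}(1+\omega(w))^{-2}$$
has sum at most $1$ over all possible left words $u$. The same holds for the right words $v$. This is where we use that $C$ is the capacity of the set of *all factors*.

The information inequality and (2) give
$$I(u;v\mid\Xi)\le\mathbb E\ln\frac{\Pr(u,v\mid\Xi)}{Q(u)Q(v)}\le H(\Xi)+4\,\mathbb E\ln(1+\omega(uv))+O(1).$$
By (b) and the smallness of the lower types, $\mathbb E\,\omega(u_1v_1)^{1/4}<\infty$. Jensen's inequality then gives $\mathbb E\ln(1+\omega(uv))=O(\ln n)$. Since $\ell=O(1+\omega(uv))$, we also have
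$$H(\Xi)\le2\,\mathbb E\ln(1+\ell)+O(1)=O(\ln n).$$
Given $T_n$, the word $V^{(n)}$ is independent of the first $n$ steps. Hence
$$I(\Lambda_1^n;V\mid T_0)\le I(\Xi,u\,;\Xi,v)=H(\Xi)+I(u;v\mid\Xi)=O(\ln n).\tag{3}$$

Now fix $b\ge1$ and take $n=mb$. The chain rule, (c) and the Markov property give
$$\begin{aligned}
I(\Lambda_1^{mb};V\mid T_0)&=\sum_{i=0}^{m-1}I\bigl(\Lambda_{ib+1}^{ib+b}\,;\,S_1^{ib},V^{(ib)}\bigm|T_0,\Lambda_1^{ib}\bigr)\\
&\ge\sum_{i=0}^{m-1}I\bigl(\Lambda_{ib+1}^{ib+b}\,;\,V^{(ib)}\bigm|T_0,S_1^{ib}\bigr)=m\,I(\Lambda_1^b;V\mid T_0).
\end{aligned}$$
Comparing with (3) as $m\to\infty$, we conclude that
$$I(\Lambda_1^b;V\mid T_0)=0\quad\text{for every }b.\tag{4}$$

**Step 5: Forgetting the stack.** A *context* is a finite sequence of steps with innermost type $T$. Equivalently, it is a tree rooted in $\mathcal K$ from which one subtree of type $T$ has been removed. Let $\mathcal V\subseteq A$ be the set of prefixes of right words of contexts. Every context has positive probability, so (4) implies:

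**(d)** For every context $\kappa$ with $b$ steps and every $y\in\mathcal V$, there is a context $\kappa'$ whose innermost $b$ steps have the same left parts as $\kappa$, and whose right word begins with $y$.

Call a move a *$T$-pop* if a subtree of type $T$ ends with it. Let $W$ be the set of words read, in trees rooted in $\mathcal K$, after one $T$-pop up to and including the next. We claim that
$$W\mathcal V\subseteq\mathcal V.\tag{5}$$

Let $w\in W$ be read between the ends of two subtrees $\tau_1$ and $\tau_2$ of type $T$, and let $y\in\mathcal V$. Apply (d) to the context $\kappa$ of $\tau_2$, and insert $\tau_2$ into $\kappa'$.

Since $\tau_1$ ends before $\tau_2$ does, it lies inside $\tau_2$ or inside a left part of $\kappa$. So $\tau_1$ is also a subtree of the new tree, and the moves between the two ends are unchanged. The right word of the context of $\tau_1$ now begins with $wy$. This proves (5), and hence $W^*\subseteq\mathcal V\subseteq A$.

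Let $B$ be the set of words read by intervals without a $T$-pop in trees rooted in $\mathcal K$, together with $\varepsilon$. Every whole subtree in such an interval avoids $T$. By (a) and Lemma 3, $B'=B(\Sigma\cup\{\varepsilon\})$ is small. Finally,
$$W\subseteq B',\qquad L_T\subseteq B'W^*.$$
Thus $W$ is small and $\operatorname{cap}(W^*)=C$. So $W$ is a renewal set, contrary to our assumption. ∎

**Corollary 1.** *For unit weights, every pushdown channel of positive capacity has a valid time-varying Markov source with $n^{O(1)}$ states at time $n$ and*
$$H(X_1\cdots X_n)\ge Cn-O(\ln^2n).$$

*Proof.* For each $j\ge1$, choose $m=O(j)$ with $C-C_m\le2^{-j}$. By submultiplicativity, the words of $W_m^*$ have at least $e^{C_mt}$ factors of length $t$. Every such factor lies in a word of $W_m^*$ of length at most $t+2m$.

Taking $t=2^j$, we find a length $n_j\in[2^j,2^j+2m]$ at which $W_m^*$ has at least $e^{Cn_j-O(j)}$ words. A time-varying chain on the automaton of Lemma 4 generates a uniform word of this length.

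By Lemma 1, there are at most $e^{Ct+O(j)}$ factors of any length $t$. Applying this to the suffixes shows that the first $t$ symbols of the uniform word have entropy at least $Ct-O(j)$. Concatenate independent such words for $j=1,2,\dots$ ∎

### B. The Exact Cost of Closing All Brackets

A pushdown channel allows unmatched brackets. We now require complete words.

Partition $\Sigma$ into opening letters, closing letters and $d\ge0$ unpaired letters, all of weight $1$. Let $E$ be a nonempty set of allowed pairs $(x,y)$, where $x$ is an opening and $y$ a closing letter. The *pairing language* $L_E$ consists of the well-nested words whose matched pairs all lie in $E$. Put
$$\lambda=d+2\sqrt{|E|},\qquad\theta=\sqrt{|E|}/\lambda.$$

The *shape* of a word replaces its opening, closing and unpaired letters by $+1$, $-1$ and $0$. Let $\mathsf P$ be the law of the random walk with these steps and probabilities $\theta,\theta,1-2\theta$. A well-nested shape $\sigma$ of length $n$ belongs to exactly $\lambda^n\mathsf P(\sigma)$ words. The walk has no drift, so $\operatorname{cap}(L_E)=\ln\lambda$.

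A source is *closed* if it has a distinguished state at which every closed path spells a word of $L_E$. Let $\Delta^\circ(k)$ be $\ln\lambda$ minus the supremum of $\bar H$ over the closed $k$-state sources.

For $(x,y)$ uniform on $E$, Wyner's common information is
$$J=\min I(x,y\,;z).$$
The minimum is over all finite-valued $z$ given which $x$ and $y$ are independent.

**Theorem 2.** *For every pairing language with unit weights,*
$$\lim_{k\to\infty}\Delta^\circ(k)\,\ln^2k=\pi^2\theta J^2.$$

We use two facts about $J$. The first is soft covering [11], [12]. Fix an optimal $z$ and $\eta>0$. There is $c'>0$ such that, for all large $b$, some list of $\lceil e^{b(J+\eta)}\rceil$ words $z_1\cdots z_b$ over the support of $z$ has the following property. Choose a word uniformly from the list, and draw all $x_i$ and $y_i$ independently given the $z_i$. Then the resulting law on $E^b$ is within $e^{-c'b}$ of uniform in total variation.

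The second fact is a form of Wyner's converse.

**Lemma 5.** *For every $\eta>0$ there is $c>0$ with the following property. If $(x_i,y_i)_{i\le M}$ is a random element of $E^M$, and $x_1^M$ and $y_1^M$ are independent given a variable with at most $e^{M(J-\eta)}$ values, then $H(x_1^M,y_1^M)\le M(\ln|E|-c)$.*

*Proof.* For a law $p$ on $E$, let $\Gamma(p)$ be the maximum of $H(x,y\mid z)$ subject to conditional independence. By Carathéodory's theorem, $|E|+1$ values of $z$ suffice, so $\Gamma$ is upper semicontinuous. At the uniform law it equals $\ln|E|-J$.

Let $p$ be the law of $(x_i,y_i)$ for a uniform index $i$. Subadditivity of entropy gives
$$\tfrac1MH(x_1^M,y_1^M)\le\min\{H(p),\ J-\eta+\Gamma(p)\}.$$
In a neighborhood of the uniform law, the second term is at most $\ln|E|-\eta/2$. Outside it, the first term is bounded away from $\ln|E|$. ∎

*Proof of Theorem 2.* The transition matrix of the walk, restricted to $M$ consecutive integers, is symmetric with norm
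$$\mu_M=1-2\theta+2\theta\cos\frac{\pi}{M+1},\qquad-\ln\mu_M\sim\frac{\pi^2\theta}{M^2}.\tag{6}$$

**Converse.** We may assume $J>0$. Fix $0<\eta<\min(1,J)$ and put $M=\lceil\ln k/(J-\eta)\rceil$. Run a closed $k$-state source for $n$ steps from its distinguished state. Every such path can be closed in fewer than $k$ further steps, so the height stays in $[0,k]$.

Cut the shape $\sigma$ into successive segments. A segment ends as soon as its maximum and minimum heights differ by $M$. Let $K(\sigma)$ be the number of completed segments. Each of them contains a rise or a fall by $M$.

A rise supplies $M$ brackets that are opened within the segment and are open simultaneously. A fall supplies $M$ brackets that are open simultaneously and are closed within the segment. Families supplied by different rises are disjoint, and so are those supplied by different falls. Keep the more frequent kind, and discard the families that contain a bracket still open at time $n$. At least $K/2-k$ disjoint families remain.

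Condition on $\sigma$. Given also the state at a time $t$, the outputs before and after $t$ remain independent. Thus Lemma 5 applies to each family, and
$$H(X_1^n\mid\text{shape}=\sigma)\le\ln\bigl(\lambda^n\mathsf P(\sigma)\bigr)-\tfrac12cMK(\sigma)+O_k(1).$$
Adding the entropy of the shape and applying Jensen's inequality, we obtain
$$H(X_1^n)\le n\ln\lambda+\ln\mathbb E_{\mathsf P}\,e^{-cMK/2}+O_k(1).\tag{7}$$

Under $\mathsf P$, the segment lengths $t_1,t_2,\dots$ are independent and identically distributed. If $t_1>t$, the walk stays for $t$ steps in one of $M$ intervals of $M$ integers. Hence $\mathsf P(t_1>t)\le M^{3/2}\mu_M^t$.

Put $\gamma=-(1-\eta)\ln\mu_M$. Then $\phi=\mathbb E_{\mathsf P}e^{\gamma t_1}=O_\eta(M^{7/2})$, so $\phi\,e^{-cM/2}\le\frac12$ for large $k$. Therefore
$$\mathbb E_{\mathsf P}\,e^{-cMK/2}\le\sum_{j\ge0}e^{-cMj/2}\,\mathsf P(t_1+\dots+t_{j+1}>n)\le2\phi\,e^{-\gamma n}.$$
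By (7), $\Delta^\circ(k)\ge\gamma$. Now use (6), let $k\to\infty$, and then let $\eta\to0$.

**Construction.** Fix $\eta>0$ and let $M$ be large. Generate the height by the chain on $\{0,\dots,M-1\}$ that starts at $0$ and has transition probabilities
$$\mathsf P(h'-h)\,\frac{\psi(h')}{\mu_M\,\psi(h)},\qquad\psi(h)=\sin\frac{\pi(h+1)}{M+1}.$$
This chain is reversible. An admissible shape $\sigma$ of length $n$ has probability $\mathsf P(\sigma)\mu_M^{-n}$, up to a factor bounded in terms of $M$. Uniform letters on this shape would therefore give the entropy rate $\ln\lambda+\ln\mu_M$. We approximate uniform letters with little memory.

Put $N=2\lceil\sqrt M\rceil$, $b=\lceil\ln^2M\rceil$ and $F=\lceil M^{0.9}\rceil$. The source works in frames of $N$ symbols. At the start of a frame, it draws the shape and the letters of the whole frame, and it then emits them one at a time.

Unpaired letters, and pairs that lie within one frame, are drawn uniformly. The brackets opened in a frame and still open at its end form its *fragment*. A fragment is *alive* while any of its brackets is open. There are two cases.

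1. Fewer than $F$ earlier fragments are alive at the end of the frame. Then cut the new fragment, from the bottom, into groups of $b$ brackets, the last possibly shorter. For each group, store an independent uniform index into the soft-covering list. Draw its $i$th opening letter given $z_i$. When that bracket is closed, draw the closing letter given $z_i$.
2. Otherwise, use one fixed pair of $E$ for all brackets of the fragment.

All pairs produced lie in $E$. Take as distinguished state the one with height $0$ and no letters waiting. Every reachable state can return to it, so the source is closed.

*Number of states.* The living fragments of the first kind are exactly the lowest $F$ living fragments, or all of them if there are fewer. The state consists of at most $N$ waiting letters, the height, at most $F$ fragment lengths, and at most $M/b+F$ indices. Hence
$$\ln k\le(J+\eta+o(1))M.\tag{8}$$

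*Frequency of the second case.* Consider the stationary height chain at the end of a frame, and condition on its current height. Looking backwards in time, let $s_h$ be the passage time from the first visit of $h$ to the first visit of $h-1$. These times are independent. By reversibility, they are distributed as the corresponding passage times of the chain itself.

The distances between consecutive open brackets are among the $s_h$. Any three distinct frames containing open brackets span a distance of more than $N$ between those brackets. So the number of living fragments is at most
$$2+2\sum_h\min(1,s_h/N).\tag{9}$$

Put $t=\lceil M^{1/4}\rceil$. For $h+t<M$, the form of the transition probabilities gives
$$\Pr(s_h\le t)\ge\frac{\psi(h-1)}{\psi(h)}\,\mathsf P(\text{the walk hits }-1\text{ by time }t)\ge\frac h{h+1}\bigl(1-O(t^{-1/2})\bigr).$$
The mean of (9) is therefore $O(M^{7/8})$. By Hoeffding's inequality, (9) exceeds $F$ with probability $\exp(-\Omega(M^{0.8}))$. The stationary probability of height $0$ is of order $M^{-3}$, so starting at $0$ multiplies this bound by $O(M^3)$. Each frame thus falls under the second case with probability $o(M^{-2})$.

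*Entropy rate.* Given the shape, the groups are independent. The pairs of each group are within $e^{-c'b}$ of uniform in total variation, so each group loses $o(M^{-2})$ in entropy. Together with the bound on the second case, this gives
$$\bar H\ge\ln\lambda+\ln\mu_M-o(M^{-2}).$$
By (6) and (8), $\limsup_k\Delta^\circ(k)\ln^2k\le\pi^2\theta(J+\eta)^2$. Let $\eta\to0$. ∎

*Example 3.* Consider RNA sequences in which each base is marked as opening, closing or unpaired, with no minimum loop length. Then $d=4$ and
$$E=\{\mathrm{AU},\mathrm{GU},\mathrm{GC}\}\cup\{\mathrm{UA},\mathrm{UG},\mathrm{CG}\}.$$
As a bipartite graph, $E$ consists of two paths with three edges each. A product law supported in $E$ uses at most two adjacent edges. By concavity and symmetry, the best decomposition divides each middle edge equally between its two neighbors (compare [13]). Thus
$$J=\ln6-H(\tfrac13,\tfrac23)=\tfrac53\ln2,\qquad\theta=\frac{\sqrt6}{4+2\sqrt6},$$
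and $\Delta^\circ(k)\ln^2k$ tends to approximately $3.63$ nats. The factors of the same language form a pushdown channel, whose own capacity is approached polynomially fast by Theorem 1. ◁

## VI. CONCLUSIONS

For the factors of a deterministic context-free language of positive capacity, a polynomial number of states brings Shannon's construction within any prescribed distance of capacity. For complete words of a pairing language with unit weights and $J>0$, a gap of $\epsilon$ requires, and is achieved with,
$$\exp\Bigl((\pi J\sqrt\theta+o(1))\,\epsilon^{-1/2}\Bigr)$$
states.

We have not determined the best exponent $\alpha$ in Theorem 1. Its proof uses determinism in an essential way, through fact (c). We leave open whether the theorem holds for all unambiguous context-free languages, or for all context-free languages.
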